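# A ONE-STEP PROOF OF CONJUGACY FOR ADAPTIVE PÓLYA TREES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ma's theorem that an adaptive Pólya tree prior has an adaptive Pólya tree posterior. We multiply the first-step equation of the prior by that of the likelihood. The total mass of the product gives the marginal likelihood recursion, and the normalized product is the first-step equation of the updated process. The proof applies to any prior whose construction converges almost surely in total variation, and to any sample with positive and finite marginal density, hence to almost every sample. It requires no bound on the depth and no centering condition.

*AMS 2000 subject classifications:* Primary 62F15; secondary 62G07, 60J80.

*Keywords and phrases:* Pólya tree, conjugacy, recursive partition, branching process, Bayesian nonparametrics.

## 1. Introduction

The Pólya tree, which goes back to Ferguson [4], passes probability mass down a tree of partitions using independent random proportions. Its conjugacy is easy to see, because each proportion has its own factor in the likelihood. Later models randomize the tree as well. Hutter [5] allowed the partitioning to stop, and Wong and Ma [10] added a random choice of partitions. Ma [6] then attached Markov dependent states to the regions, obtaining the adaptive Pólya tree (APT). The main result of [6], Theorem 4 there, says that this family is still conjugate and gives the updated parameters.

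The proof in [6] first integrates out the random tree to get a recursion for marginal likelihoods. It then recovers the posterior from these numbers by three applications of Bayes' theorem under nested conditioning events: one for the state, one for the partition and one for the proportions. Two further facts are left implicit. The local laws must fit together with conditionally independent subtrees, and the updated construction must converge.

Here we work with the measure "likelihood times prior" itself. Once the state and the partition at the root are fixed, the prior is a product measure and the likelihood is a product function of the same coordinates. One multiplication therefore gives the recursion, all three parameter updates and the independence of the subtrees. Convergence is inherited from the prior by absolute continuity.

Section 2 describes the model and proves the theorem, without using any result of [6]. Section 3 shows by an example that the sufficient condition for convergence in [6] can fail for the updated parameters. Section 4 compares the proof with earlier ones.

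The theorem and the factorization of the likelihood are Ma's, and they extend those of Wong and Ma [10, Section 3]. The closest precedent for our argument is Hutter [5, Theorems 1 and 2]. He gives a recursion for the posterior itself alongside one for the marginal likelihood, formulated on a fixed binary tree of finite depth without shrinkage states. Posteriors that are again branching processes appear in Castillo and Randrianarisoa [2] for midpoint splits, and in [7, 8, 9] for trees of bounded depth. Normalizing branching weights by the total weights of subtrees is a form of Doob's $h$-transform, and is well known for probabilistic grammars [1, 3]. Our contribution is a direct use of these ideas that settles the full APT theorem in one calculation.

## 2. Method

### 2.1. Regions and notation

Let $\Omega$ be a finite set with counting measure $\mu$, or a possibly unbounded Euclidean rectangle with Lebesgue measure $\mu$. A partition rule $\mathcal R$ offers finitely many ways to divide a set $A$. The $j$th way, $1\le j\le N(A)$, has measurable children $A^j_1,\dots,A^j_K$, where $K=K^j(A)$ is finite. The sets obtainable from $\Omega$ by $k$ successive divisions are the *regions of level $k$*. There are countably many regions, so after discarding one $\mu$-null set we may take the children in every division to be disjoint.

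The base distribution $Q_0$ has $\mu$-density $q_0$. For $z\in A$ put $q_0(z\mid A)=q_0(z)/Q_0(A)$, or $0$ if $Q_0(A)=0$. Throughout, $0\cdot\infty=0$ and $0^0=1$, and empty products equal $1$.

For a vector $\mathbf n$ of nonnegative integers, the form of the Dirichlet density gives

$$
\prod_i y_i^{n_i}\,\mathrm{Dir}(dy\mid a)=\frac{D(a+\mathbf n)}{D(a)}\,\mathrm{Dir}(dy\mid a+\mathbf n),
\qquad D(a)=\frac{\prod_i\Gamma(a_i)}{\Gamma(\sum_i a_i)}.
\tag{2.1}
$$

As in [6], we also allow $a_i=0$, which means $y_i=0$, and a sole nonzero pseudo-count may be infinite. The ratio in (2.1) then denotes the total mass of the left side, and the identity still holds. Indeed, both sides vanish if $a_i=0<n_i$ for some $i$, and otherwise the zero coordinates can be deleted.

### 2.2. Adaptive Pólya trees

The states are $1,\dots,T$ and a stopping state $\infty$. Let $A$ be a region and let $s\le T$ be the state of its parent. A *run from $(A,s)$* is generated as follows.

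1. Draw a state $t$ with probability $\rho_{s,t}(A)$. If $t=\infty$, stop and denote the run by $\dagger$. A region that cannot be divided always stops.
2. Otherwise, draw a partition $j$ with probability $\lambda_j(A,t)$, and draw proportions $y\sim\mathrm{Dir}(\alpha^j(A,t))$.
3. Independently of $y$ and of each other, generate runs $\omega_i$ from $(A^j_i,t)$ for $i=1,\dots,K$.

Carrying out these instructions level by level produces a labelled tree, possibly infinite. It is either $\dagger$ or of the form $\omega=(t,j,y,\omega_1,\dots,\omega_K)$. We call the set of runs beginning with $t,j$ the *branch* $(t,j)$.

Give the space of runs the $\sigma$-field generated by their finite-depth truncations, and let $P_{A,s}$ be the law of a run from $(A,s)$. The instructions say that

$$
\begin{aligned}
P_{A,s}(\{\dagger\})&=\rho_{s,\infty}(A),\\
P_{A,s}(d\omega)&=\rho_{s,t}(A)\,\lambda_j(A,t)\,\mathrm{Dir}\big(dy\mid\alpha^j(A,t)\big)\prod_i P_{A^j_i,t}(d\omega_i)
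\quad\text{on the branch }(t,j).
\end{aligned}
\tag{2.2}
$$

Conversely, *probability laws that satisfy (2.2) are the laws of the runs*. By induction on $k$, the equations determine the law of the first $k$ levels, and these finite-depth laws determine the whole law. Only pairs $(A,s)$ reached through branches of positive probability enter this induction.

A run defines functions on $A$ by $q^{(0)}_\omega(z\mid A)=q_0(z\mid A)$ and

$$
q^{(k+1)}_\omega(z\mid A)=
\begin{cases}
q_0(z\mid A), & \omega=\dagger,\\[2pt]
y_i\,q^{(k)}_{\omega_i}(z\mid A^j_i), & \omega=(t,j,y,\omega_1,\dots,\omega_K),\ z\in A^j_i .
\end{cases}
\tag{2.3}
$$

At the root, every row $s\le T$ of $\rho(\Omega)$ is the initial state distribution, so we start from $(\Omega,1)$. Let $Q^{(k)}$ be the measure with density $q^{(k)}_\omega(\cdot\mid\Omega)$. This is the measure built in the first $k$ steps of [6, Section 2.2]. It has mass one provided no mass is sent to a $Q_0$-null region, which that construction presupposes.

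**Definition 1.** Suppose that, for $P_{\Omega,1}$-almost every run, the $Q^{(k)}$ are probability measures that converge in total variation. We write $Q\sim\mathrm{APT}(\mathcal R,\rho,\lambda,\alpha,Q_0)$ for their limit.

*Remark.* In [6], convergence is secured by assuming that, for some $\delta>0$ and $k_0$,

$$
\rho_{s,\infty}(A)>\delta\quad\text{for all } s \text{ and all regions } A \text{ of level at least } k_0. \tag{S}
$$

To see that Definition 1 covers these priors, let $W_k$ be the mass that the run passes to its level-$k$ regions. The sequence $W_k$ is nonincreasing, and (S) gives $EW_{k+1}\le(1-\delta)EW_k$ for $k\ge k_0$. Hence $W_k\to0$ almost surely. Later steps only rearrange this mass, so $\|q^{(l)}_\omega-q^{(k)}_\omega\|_1\le2W_k$ for $l\ge k$, and the densities converge in $L_1$. The proof of conjugacy does not use (S).

We fix a version of the density by setting

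$$
q_\omega(z\mid A)=\liminf_{k\to\infty}q^{(k)}_\omega(z\mid A),
$$

which is jointly measurable in $(\omega,z)$. For a fixed run as in Definition 1, the functions $dQ^{(k)}/dQ_0$ form a nonnegative $Q_0$-martingale along the successive partitions. They converge $Q_0$-almost everywhere by the martingale convergence theorem, necessarily to their $L_1$ limit. Thus $q_\omega(\cdot\mid\Omega)$ is a density of $Q$.

### 2.3. The posterior under an APT prior

Fix a sample $\mathbf x=(x_1,\dots,x_n)$, which we suppress in the notation. Let $n(A)$ be the number of observations in $A$, and let $\mathbf n^j(A)=(n(A^j_1),\dots,n(A^j_K))$. The likelihood and the marginal likelihood on $A$ are

$$
L_A(\omega)=\prod_{m:\,x_m\in A}q_\omega(x_m\mid A),
\qquad
\Phi(A,s)=\int L_A\,dP_{A,s}.
$$

Following [6], we put $Z(A,\infty)=\prod_{m:\,x_m\in A}q_0(x_m\mid A)$ and, for $t\le T$,

$$
Z_j(A,t)=\lambda_j(A,t)\,\frac{D\big(\alpha^j(A,t)+\mathbf n^j(A)\big)}{D\big(\alpha^j(A,t)\big)}\prod_i\Phi(A^j_i,t),
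\qquad
Z(A,t)=\sum_jZ_j(A,t).
$$

Taking lower limits in (2.3) and multiplying over the observations gives, for every run,

$$
L_A(\dagger)=Z(A,\infty),
\qquad
L_A(\omega)=\prod_i y_i^{\,n(A^j_i)}L_{A^j_i}(\omega_i)\quad\text{on the branch }(t,j).
\tag{2.4}
$$

The number $\Phi(\Omega,1)$ is the marginal density of $\mathbf x$. Bayes' formula is defined exactly when it is positive and finite, which is the case for almost every sample under the marginal law.

**Theorem 1** (Conjugacy; Ma [6, Theorem 4]). *Let $Q\sim\mathrm{APT}(\mathcal R,\rho,\lambda,\alpha,Q_0)$ and, given $Q$, let $x_1,\dots,x_n$ be i.i.d. from $Q$. Whenever $0<\Phi(\Omega,1)<\infty$, the posterior of $Q$ is $\mathrm{APT}(\mathcal R,\tilde\rho,\tilde\lambda,\tilde\alpha,Q_0)$, where*

$$
\tilde\rho_{s,t}(A)=\frac{\rho_{s,t}(A)Z(A,t)}{\Phi(A,s)},\qquad
\tilde\lambda_j(A,t)=\frac{Z_j(A,t)}{Z(A,t)},\qquad
\tilde\alpha^j(A,t)=\alpha^j(A,t)+\mathbf n^j(A).
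$$

*Ratios with denominator $0$ or $\infty$ are almost surely never used by the updated procedure, and those parameters may keep their prior values. Moreover, for every region $A$ and every $s\le T$,*

$$
\Phi(A,s)=\sum_{t\in\{1,\dots,T,\infty\}}\rho_{s,t}(A)\,Z(A,t).
\tag{2.5}
$$

**Proof of Theorem 1.** Multiply (2.2) by (2.4) and use (2.1). The measure $L_AP_{A,s}$ gives $\dagger$ the mass $\rho_{s,\infty}(A)Z(A,\infty)$, and on the branch $(t,j)$ it equals

$$
\rho_{s,t}(A)\,\lambda_j(A,t)\,\frac{D(\tilde\alpha^j(A,t))}{D(\alpha^j(A,t))}\;
\mathrm{Dir}\big(dy\mid\tilde\alpha^j(A,t)\big)\prod_i L_{A^j_i}(\omega_i)\,P_{A^j_i,t}(d\omega_i).
\tag{2.6}
$$

By Tonelli's theorem this branch has mass $\rho_{s,t}(A)Z_j(A,t)$. Adding the masses gives (2.5).

For each pair with $0<\Phi(A,s)<\infty$, put $\tilde P_{A,s}=L_AP_{A,s}/\Phi(A,s)$. On a branch of positive mass we have

$$
0<\rho_{s,t}(A)Z_j(A,t)\le\rho_{s,t}(A)Z(A,t)\le\Phi(A,s)<\infty,
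$$

so $Z(A,t)$ and all the $\Phi(A^j_i,t)$ are positive and finite as well. We may therefore normalize each factor of (2.6), which yields

$$
\begin{aligned}
\tilde P_{A,s}(\{\dagger\})&=\tilde\rho_{s,\infty}(A),\\
\tilde P_{A,s}(d\omega)&=\tilde\rho_{s,t}(A)\,\tilde\lambda_j(A,t)\,\mathrm{Dir}\big(dy\mid\tilde\alpha^j(A,t)\big)\prod_i\tilde P_{A^j_i,t}(d\omega_i).
\end{aligned}
$$

The remaining branches have $\tilde\rho_{s,t}(A)\tilde\lambda_j(A,t)=0$. These are the equations (2.2) with the updated parameters, so $\tilde P_{\Omega,1}$ is the law of a run of the updated procedure. By Bayes' formula it is also the posterior law of the run.

Finally, the map from a run to $(Q^{(k)})_k$ depends only on $\mathcal R$ and $Q_0$. Since $\tilde P_{\Omega,1}\ll P_{\Omega,1}$, the $Q^{(k)}$ are still almost surely probability measures converging to $Q$. $\square$

*Remark.* The transition matrices in [6] also have a row $s=\infty$. It is never used, and with the convention $\Phi(A,\infty)=Z(A,\infty)$ the update leaves it unchanged. Equation (2.5) is Lemma 1 of [6], and its case $A=\Omega$ is the marginal likelihood formula in Theorem 5 there.

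## 3. An example

One cannot prove convergence of the updated procedure by checking (S) again, because the update need not preserve that condition. This is why Definition 1 is phrased in terms of convergence itself.

**Example 1.** Let $\Omega=[0,1)$, let $Q_0$ be uniform, and divide each interval at its midpoint. Take $T=1$, with stopping probability $1/3$ and pseudo-counts $(3,1)$ on every interval. This prior satisfies (S).

Observe a single point $x$ with $\Phi(\Omega,1)<\infty$. For a dyadic interval $A\ni x$, put $r(A)=\mu(A)\Phi(A,1)$, and let $A'$ be the half of $A$ that contains $x$. By (2.5),

$$
r(A)=
\begin{cases}
\frac13+r(A'), & A'\text{ is the left half},\\[2pt]
\frac13+\frac13\,r(A'), & A'\text{ is the right half}.
\end{cases}
$$

All these numbers are therefore finite and greater than $1/3$. The posterior stopping probability on $A$ is $1/(3r(A))<1$, so every dyadic interval containing $x$ is reached with positive posterior probability.

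If the next $m$ binary digits of $x$ after those that specify $A$ are zeros, then $r(A)\ge m/3$, and so $\tilde\rho_{1,\infty}(A)\le1/m$. Almost every $x$ has arbitrarily long strings of zeros arbitrarily far into its expansion. Thus $\tilde\rho$ violates (S) for almost every observation, although the updated procedure converges by Theorem 1.

## 4. Concluding remarks

The proof of Theorem 1 contains one calculation, (2.6). It replaces the separate marginalization step and the three conditional arguments of [6, 10]. Because it identifies the law of the whole run, independence of the subtrees and convergence need no further estimates.

The arguments for context trees and related models [7, 8, 9] assign a probability to each member of a finite set of trees, and then use sums or inductions over those trees. A run of an APT can be infinite even under (S): in Example 1, each region has $4/3$ children on average. Adapting those arguments would require an additional step to handle infinite trees. Equation (2.6) treats each subtree as a single coordinate, so its depth plays no role.
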